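# The Split Rank of Lifted Knapsack Cover Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many rounds of split cuts are needed to derive a lifted cover inequality from the LP relaxation of its 0-1 knapsack constraint, when the cover is minimal and the other variables are lifted from zero. We show that two rounds always suffice for Balas' formula and three for the superadditive function of Gu, Nemhauser, and Savelsbergh. Both bounds are attained by facets. The third round is a single mixed integer rounding cut, taken from a derived constraint in which all cover weights are equal. No constant bound holds for maximal lifting. With $t$ lifted variables its worst-case split rank is $\Theta(t)$, where the lower bound uses covers of size $2^{O(t)}$. This lower bound holds even for facets that result from every lifting sequence and from a nondominated superadditive valid lifting function.

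## 1 Introduction

This paper compares two ways of producing cutting planes for a 0-1 knapsack constraint. *Lifting* starts from a cover inequality and computes coefficients for the variables outside the cover. *Split cuts*, introduced by Cook, Kannan, and Schrijver [1990], use only the integrality of a linear form, and give the same closure as the mixed integer rounding (MIR) cuts of Nemhauser and Wolsey [1990]. The *split rank* of an inequality is the number of rounds of split cuts needed to derive it. It tells us how much general purpose cutting is replaced by one application of a lifting formula.

Balas [1975] gave a closed formula for valid lifting coefficients of a minimal cover. Building on Wolsey [1977], Gu, Nemhauser, and Savelsbergh [2000] strengthened it with a nondominated superadditive function $g$. Prasad, Vitercik, Balcan, and Sandholm [2025] found a half-integral alternative for a restricted class of covers. Like the MIR function, $g$ has flat pieces joined by ramps of a common slope. Its steps are unevenly spaced, however, and it depends on arbitrarily many parameters. It is therefore unclear whether its rank should grow with the cover.

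Marchand and Wolsey [2001] derived several structured families of inequalities by MIR, and Louveaux and Wolsey [2007] compared MIR with superadditive lifting on flow sets. The split rank of mixing inequalities is unbounded, see Dey [2011]. Chvátal, Cook, and Hartmann [1989] gave lower bounds on the Chvátal rank of knapsack polytopes. Dash and Dubey [2024] constructed polytopes with linearly many constraints and linear split rank. Bodur, Del Pia, Dey, and Molinaro [2019] bound split rank below by the logarithm of the integrality ratio, but for a knapsack this ratio is at most two. We know of no earlier constant bound on the split rank of either lifting formula, and of no unbounded lower bound for sequentially lifted minimal covers.

In this paper, we determine the following worst-case ranks. Throughout, the cover is minimal, the variables outside it are lifted from zero, and rank refers to the LP relaxation of the knapsack constraint.

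| Lifting | Worst-case split rank |
|---|---|
| Balas' formula, or $\lfloor g\rfloor$ | exactly $2$ |
| the function $g$ | exactly $3$ |
| sequential lifting of $t$ variables | $\Theta(t)$ |
| arbitrary nondominated superadditive lifting of $t$ variables | $\Theta(t)$ |

In particular, the third split closure of any 0-1 program satisfies every inequality that $g$ produces from its knapsack rows. The last line shows that superadditivity and nondomination do not explain this. Our lower bound in the last two lines is only logarithmic in the total number of variables, and we do not determine the worst case in that parameter.

Section 2 collects the tools we need on split rank. The constant upper bounds are proved in Section 3. In Section 4 we construct a facet of rank three, and in Section 5 we treat maximal lifting.

## 2 Split rank

An affine function $\pi$ is *integral* if its coefficients and its constant term are integers. For a rational polytope $Q\subseteq[0,1]^n$, let

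$$Q_\pi=\mathrm{conv}\{z\in Q:\pi(z)\le 0\text{ or }\pi(z)\ge1\}.$$

The split closure $Q^{(1)}$ is the intersection of the sets $Q_\pi$ over all integral $\pi$. It is a rational polytope (Cook, Kannan, and Schrijver [1990]), and finitely many $\pi$ suffice in the intersection (see Averkov [2012]). Put $Q^{(0)}=Q$ and $Q^{(q+1)}=(Q^{(q)})^{(1)}$. These operations preserve inclusion and are unaffected by complementing variables.

**Definition.** The *rank* of an inequality over $Q$ is the least $q$ for which it is valid for $Q^{(q)}$.

If an integral function is less than $1$ on $Q$, then it is at most $0$ on $Q^{(1)}$. We call this step *rounding*. The next three propositions are standard. The second is the half-integral argument of Chvátal, Cook, and Hartmann [1989] and Cornuéjols and Li [2002].

**Proposition 1** *An inequality of rank at most $q$ over both $Q\cap\{z_k=0\}$ and $Q\cap\{z_k=1\}$ has rank at most $q+1$ over $Q$.*

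**Proof.** A convex combination that lies in a face $F$ uses only points of $F$. By induction, $Q^{(q)}\cap F=F^{(q)}$. Now split $Q^{(q)}$ on $z_k$. □

**Proposition 2** *Let $w\in Q$ with $2w$ integral, and let $V$ be a set of integer vectors with $w\pm v/2\in Q$ for all $v\in V$. Suppose that $\pi(w)$ is an integer for every integral $\pi$ whose linear part vanishes on $V$. Then $w\in Q^{(1)}$.*

**Proof.** If $0<\pi(w)<1$, then $\pi(w)=1/2$, and some $v\in V$ changes $\pi$ by a nonzero integer. Both points $w\pm v/2$ then belong to $Q_\pi$. □

**Proposition 3** *Suppose that the integer hull of $Q$ is full dimensional, and that $T\ge0$ defines a facet of it of rank at most $q+1$. Then there is an integral $\pi$ with $0<\pi(w)<1$ for all $w\in Q^{(q)}$ with $T(w)<0$. If such a $w$ exists, then $\pi\in\{0,1\}$ at all integer points of the facet.*

**Proof.** Write $Q^{(q+1)}$ as a finite intersection of sets $(Q^{(q)})_\pi$, and fix a relative interior point of the facet. Each of these sets contains the integer hull. If it also contains a point with $T<0$, then it contains a neighborhood of the fixed point. This cannot happen for all of the sets, which proves the first claim. Every point of the facet is a limit of violating points on the segment joining it to $w$, which proves the second. □

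## 3 Liftings of bounded rank

### 3.1 Lifting functions

Consider the knapsack constraint $\sum_{j\in N}a_jx_j\le b$ with integers $0<a_j\le b$, and let $P$ be its solution set in $[0,1]^N$. Let $C=\{1,\dots,r\}$ be a minimal cover with $a_1\ge\dots\ge a_r$. Its excess $\lambda=\sum_{j\in C}a_j-b$ satisfies $0<\lambda\le a_r$. A *lifted cover inequality* is an inequality

$$\sum_{j\in C}x_j+\sum_{k\in N\setminus C}\alpha_kx_k\le r-1\tag{1}$$

that is valid for the integer points of $P$.

It is convenient to treat the heaviest cover item as one of the lifted items. Let $J=(N\setminus C)\cup\{1\}$, $p=r-1$, and $\theta=a_1-\lambda\ge0$. For $j=1,\dots,p$, let

$$c_j=a_{j+1},\qquad u_j=1-x_{j+1},\qquad \nu_j=c_1+\dots+c_j,$$

and let $\nu_0=0$. The knapsack constraint becomes

$$\sum_{k\in J}a_kx_k\le\theta+\sum_{j=1}^pc_ju_j.\tag{2}$$

With $\alpha_1=1$, inequality (1) becomes

$$\sum_{k\in J}\alpha_kx_k\le\sum_{j=1}^pu_j.\tag{3}$$

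The *lifting function* of the cover is $f(z)=\min\{h\ge0:z\le\theta+\nu_h\}$ for $0\le z\le b$. Every lifted cover inequality has $\alpha_k\le f(a_k)$. A *superadditive valid lifting function* is a bounded superadditive function on $[0,b]$ that is at most $f$. Its values at the $a_k$ give a valid inequality (1), see Gu, Nemhauser, and Savelsbergh [2000, Theorem 3].

Let $\rho=(c_1-\theta)^+$, and for $k\in J$ let

$$h_k=f(a_k),\qquad d_k=(\nu_{h_k}-a_k)^+.$$

If $d_k>0$, then $d_k<c_{h_k}-\theta\le\rho$. In this notation the function of Gu, Nemhauser, and Savelsbergh is

$$g(a_k)=h_k-d_k/\rho,$$

where the last term is zero if $\rho=0$. Indeed, their $\rho_1$ is our $\rho$, and their $h$th ramp is the interval $(\theta+\nu_{h-1},\nu_h]$. Note that $h_1=1$ and $d_1=0$. Balas' coefficient is the largest $h$ with $a_1+\dots+a_h\le a_k$, which is at most $\lfloor g(a_k)\rfloor$.

### 3.2 Integer coefficients

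The basic step is to add one split cut for each possible coefficient. These cuts are variants of the weight inequalities of Weismantel [1997]. The multipliers are chosen so that the unequal weights $c_j$ cancel.

**Lemma 1** *Suppose that an inequality of the form (2) is valid for $P$, with $a_k\ge0$, $\theta\ge0$, and $c_1\ge\dots\ge c_p>0$. Let $\alpha_k\in\{0,\dots,p\}$ satisfy*

$$a_k\ge\nu_{\alpha_k}\quad\text{and}\quad a_k>\theta+\nu_{\alpha_k-1}\qquad\text{whenever }\alpha_k\ge1.\tag{4}$$

*Then (3) has rank at most two.*

**Proof.** For $0\le i<p$ and $0\le\tau_i\le\theta$, consider

$$\sum_{k:\alpha_k>i}(a_k-\nu_i-\theta+\tau_i)x_k\le\tau_i+\sum_{j>i}c_ju_j.\tag{5}$$

If $\sum_{k:\alpha_k>i}x_k\le0$, the left side is zero. If this sum is at least one, the left side is at most $\sum_ka_kx_k-\nu_i-\theta+\tau_i$, and (5) follows from (2) and $u\le1$. Hence (5) is valid for $P^{(1)}$.

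Let $\omega_0=1/c_1$ and $\omega_i=1/c_{i+1}-1/c_i\ge0$ for $i\ge1$. For $1\le h\le p$,

$$\sum_{i<h}\omega_i=\frac1{c_h},\qquad \sum_{i<h}\omega_i(\nu_{h-1}-\nu_i)=\sum_{j=1}^{h-1}c_j\sum_{i<j}\omega_i=h-1.$$

By (4), there is an $\epsilon\in(0,1)$ with $\epsilon\le(a_k-\theta-\nu_{\alpha_k-1})/c_{\alpha_k}$ whenever $\alpha_k\ge1$. Choose the $\tau_i$ so that

$$\sum_{i<h}\omega_i\tau_i=\min\{\theta/c_h,\,1-\epsilon\},\qquad h=1,\dots,p.$$

This is possible because the $h$th increment of the right side, starting from zero, lies between $0$ and $\theta\omega_{h-1}$.

Add the inequalities (5) with multipliers $\omega_i$. The right side is at most $1-\epsilon+\sum_ju_j$. For $h=\alpha_k\ge1$, the coefficient of $x_k$ is

$$h-1+\frac{a_k-\theta-\nu_{h-1}}{c_h}+\min\{\theta/c_h,\,1-\epsilon\}.$$

If the minimum is $\theta/c_h$, this is at least $h$ because $a_k\ge\nu_h$. Otherwise it is at least $h$ by the choice of $\epsilon$. Thus $\sum_k\alpha_kx_k-\sum_ju_j<1$ on $P^{(1)}$, and rounding gives (3). □

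**Theorem 1** *For every minimal cover, inequality (1) with $\alpha_k=\lfloor g(a_k)\rfloor$ has rank at most two, and so does Balas' inequality. In both cases the bound is attained by a facet.*

**Proof.** If $d_k=0$, then $\alpha_k=h_k$, and (4) holds by the definitions of $h_k$ and $d_k$. If $d_k>0$, then $\alpha_k=h_k-1$, and (4) follows from $a_k>\theta+\nu_{h_k-1}$. Lemma 1 gives the bound, which carries over to Balas' weaker inequality.

For $5x_1+2x_2+2x_3+8x_4\le8$ and $C=\{1,2,3\}$, both rules give

$$x_1+x_2+x_3+2x_4\le2.$$

This is a facet, since it is tight at $(0,0,0,1)$ and at the three pairs from $C$. It is violated by the points

$$(0,1,1,\tfrac12),\qquad(0,1,\tfrac12,\tfrac12),\qquad(1,1,\tfrac12,0)$$

of $P$. If its rank were one, Proposition 3 would give an integral $\pi$ equal to $1/2$ at all three points. The first two force the coefficient of $x_3$ to vanish. But then $\pi$ is an integer at the third. □

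The splits in the first round cannot be replaced by a bounded number of rounding steps. Recall that the Chvátal rank is defined like the split rank, with rounding as the only operation. The following proof uses the technique of Chvátal, Cook, and Hartmann [1989].

**Proposition 4** *For every even $r$, there is a minimal cover of size $r$ whose Balas inequality has Chvátal rank greater than $r/4$.*

**Proof.** Let $r=2h$, $\theta=2h^2$, $\lambda=1$, and $c_j=1$ for all $j$. Add one item $k$ of weight $\theta+h$. Balas' inequality is $x_1+hx_k\le\sum_ju_j$. Let $w^q$ have $x_1=0$, $x_k=\theta/(\theta+h)$, and $u_j=q/h$ for all $j$. For $q\le h/2$ it violates the inequality, since $hx_k>h-1/2\ge\sum_ju_j$. We show that it lies in the $q$th Chvátal closure. Clearly $w^0\in P$.

All closures are down-monotone in the original variables. So it suffices to consider cuts $\pi_1x_1+\pi_kx_k\le\beta+\sum_j\sigma_ju_j$ with nonnegative integers $\pi_1,\pi_k,\sigma_j$. If $\pi_k\le\beta$, then $w^q$ satisfies the cut. Otherwise at least $h$ of the $2h-1$ numbers $\sigma_j$ are positive, because $x_k=1$ is feasible with any $h$ of the $u_j$ equal to one. By induction, $w^{q-1}$ violates a cut of round $q$ by less than one. Passing to $w^q$ raises its right side by at least one. □

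### 3.3 Fractional coefficients

Let

$$K=\sum_{k\in J}h_kx_k-\sum_{j=1}^pu_j,\qquad s=\sum_{k\in J}d_kx_k.$$

If $\rho>0$, the inequality given by $g$ is $\rho K\le s$. We next show that two rounds produce a knapsack constraint in which every cover item has weight $c_1$.

**Lemma 2** *The inequality*

$$c_1K\le\theta+s\tag{6}$$

*has rank at most two.*

**Proof.** Fix $1\le i<p$ and replace $u_1,\dots,u_i$ in (2) by their upper bounds. The result has the form (2), with constant $\theta+\nu_i$ and weights $c_{i+1},\dots,c_p$. If $h_k>i$, then

$$a_k>\theta+\nu_{h_k-1}=(\theta+\nu_i)+(\nu_{h_k-1}-\nu_i)
\quad\text{and}\quad a_k\ge\nu_{h_k}-c_{h_k}\ge\nu_{h_k}-\nu_i.$$

These are the conditions (4) for the coefficients $(h_k-i)^+$. By Lemma 1,

$$\sum_{k\in J}(h_k-i)^+x_k\le\sum_{j>i}u_j\tag{7}$$

is valid for $P^{(2)}$.

Add $c_i-c_{i+1}$ times (7) to (2), for $i=1,\dots,p-1$. Every $u_j$ gets the coefficient $c_1$. The coefficient of $x_k$ becomes

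$$a_k+\sum_{j\le h_k}(c_1-c_j)=a_k+h_kc_1-\nu_{h_k}\ge h_kc_1-d_k.$$

This gives (6). □

**Theorem 2** *For every minimal cover, inequality (1) with $\alpha_k=g(a_k)$ has rank at most three.*

**Proof.** If $\rho=0$, then $g$ is integral and Theorem 1 applies. Otherwise split $P^{(2)}$ on $K$. If $K\le0$, then $\rho K\le0\le s$. If $K\ge1$, then (6) gives

$$s\ge c_1K-\theta\ge(c_1-\theta)K=\rho K.\qquad\square$$

The last step is the MIR cut of (6) with divisor $c_1$. The proof does not use the superadditivity of $g$, so it also gives a new proof of validity.

**Example.** We add two items to the example of Gu, Nemhauser, and Savelsbergh and consider

$$8x_1+7x_2+6x_3+4x_4+6(x_5+x_6+x_7)+13x_8+19x_9\le22$$

with $C=\{1,2,3,4\}$. Then $\theta=5$, $c=(7,6,4)$, and $\rho=2$. The inequalities (7) are $x_8+2x_9\le u_2+u_3$ and $x_9\le u_3$. Adding them to (2) with multipliers $1$ and $2$ gives

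$$8x_1+6(x_5+x_6+x_7)+14x_8+23x_9\le5+7(u_1+u_2+u_3).$$

Its MIR cut with divisor $7$ is

$$x_1+x_2+x_3+x_4+\tfrac12(x_5+x_6+x_7)+2x_8+3x_9\le3.$$

The same constraint (6) yields the piecewise constant lifting of Prasad, Vitercik, Balcan, and Sandholm [2025], whose coefficients are at most the following ones.

**Corollary 1** *Suppose that $\theta\ge\rho>0$. Let $\alpha_k=h_k-1/2$ if $d_k>0$, and $\alpha_k=h_k$ otherwise. Then (1) has rank at most three.*

**Proof.** Let $Y=\sum_{k:d_k>0}x_k$, so that the inequality is $2K\le Y$. Theorem 1 gives $K\le Y$ on $P^{(2)}$. Suppose that $2K-Y\ge1$ at some point of $P^{(2)}$. Then $Y\ge1$, and hence $s<\rho Y$. Since $c_1=\theta+\rho\ge2\rho$,

$$c_1K\ge c_1+c_1(Y-1)/2\ge\theta+\rho Y>\theta+s,$$

contrary to (6). Thus $2K-Y<1$ on $P^{(2)}$, and we round. □

## 4 A facet of rank three

We now show that no choice of splits can shorten the derivation of Theorem 2 in general.

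**Theorem 3** *There is a knapsack constraint with a minimal cover for which the inequality given by $g$ defines a facet and has rank three.*

**Proof.**

*1. The instance.* Let $\rho=13\cdot17\cdot21\cdot25\cdot28\cdot29$, and let $\Delta_j=10+2j$ for $j=1,\dots,7$. Define the cover by $p=\rho+7$ and

$$a_1=c_1=\dots=c_\rho=2\rho,\qquad c_{\rho+j}=2\rho-\Delta_j,\qquad \lambda=\theta=\rho.$$

It is minimal, and $c_1-\theta=\rho$, as the notation requires.

For each $d\in\{0,13,17,21,25,28,29\}$ there are $\rho$ items of *type $d$*, with weight $2\rho-d$. They have $h_k=1$ and $d_k=d$. Item $1$ counts as a further item of type $0$. For each $j\in\{1,3,5,7\}$ there is a *large item* $L_j$ of weight $\theta+\nu_{\rho+j-1}+1$. It has $h_k=\rho+j$ and $d_k=\rho-\Delta_j-1$.

We use the coordinates $x_k$ for $k\in J$ and $u_1,\dots,u_p$. The inequality is $T\ge0$, where $T=s-\rho K$.

*2. The inequality defines a facet.* The origin is feasible and has $T=0$. The same holds for the points at which exactly the following variables equal one.

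(a) One or two items of type $0$, and equally many of the $u_j$.

(b) Any $\rho/d$ items of one type $d>0$, and any $\rho/d-1$ of $u_1,\dots,u_\rho$.

(c) The item $L_j$, one item of type $\Delta_j+1$, and $u_1,\dots,u_{\rho+j}$.

In (a) we have $K=s=0$. In (b) and (c), constraint (2) is tight, $K=1$, and $s=\rho$.

Consider a linear function that vanishes at all these points. By (a), it has a common coefficient $\beta$ on the items of type $0$ and the coefficient $-\beta$ on every $u_j$. By (b), its coefficients are equal within each other type and are determined by $\beta$. By (c), so are those of the large items. Hence it is a multiple of $T$.

*3. Violating points in $P^{(1)}$.* Let $z_j$ be the 0-1 vector whose ones are $L_j$ and $u_1,\dots,u_{\rho+j-1}$. Its slack in (2) is $-1$, and $T(z_j)=-\Delta_j-1$. Let $\chi_k$ and $\psi_j$ be the unit vectors of $x_k$ and $u_{\rho+j}$. For $i<j$ in $\{1,3,5,7\}$ and an item $k$ of type $d\in\{28,29\}$, let

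$$w_{ijk}=\tfrac12(z_i+z_j+\chi_k+\psi_j).$$

The slack of this point in (2) is $(d-\Delta_j-2)/2\ge1$, and

$$T(w_{ijk})=\tfrac12(d-\Delta_i-\Delta_j-2)\le\tfrac12(29-12-16-2)<0.$$

Consider the vectors

$$v^1=z_j-z_i,\qquad v^2=\psi_i-\psi_{i+1},\qquad v^3=\chi_k+\psi_j-v^2.$$

Since $i+1<j$, they have entries in $\{0,\pm1\}$. They are supported on coordinates where $w_{ijk}=1/2$. They change the slack in (2) by $0$, $2$, and $d-\Delta_j-2$, respectively, and each of these is at most twice the slack of $w_{ijk}$. Hence $w_{ijk}\pm v^l/2\in P$ for $l=1,2,3$. Moreover,

$$w_{ijk}=z_i+\tfrac12(v^1+v^2+v^3).$$

Proposition 2 gives $w_{ijk}\in P^{(1)}$.

*4. No single split removes all violating points.* Suppose that the rank is at most two, and take $\pi$ from Proposition 3. Then $\pi(w_{ijk})=1/2$ for all the points of step 3, and $\pi\in\{0,1\}$ at all the points of step 2.

Let $\sigma_1\le\dots\le\sigma_p$ be the coefficients of the $u_j$ in $\pi$, in sorted order. Comparing points (a) with the same two items gives

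$$(\sigma_p-\sigma_2)+(\sigma_{p-1}-\sigma_1)\le1.$$

One of these two nonnegative integers is zero. So all the $u_j$, with at most one exception, have the same coefficient $\sigma$.

Choose $j\in\{3,5\}$ such that $u_{\rho+j}$ is not exceptional. For each item $k$ of type $28$ or $29$,

$$w_{1jk}+w_{j7k}-w_{17k}=z_j+\tfrac12(\chi_k+\psi_j).$$

This is an affine combination, so $\pi$ has the value $1/2$ there. Thus the coefficient $\pi_k$ of $x_k$ satisfies

$$\pi_k+\sigma=1-2\pi(z_j).$$

The right side is an odd integer $\kappa$ that does not depend on $k$. Take points (b) for $d=28$ and $d=29$ that avoid the exceptional variable. Their $\pi$-values differ by $(\rho/28-\rho/29)\kappa$, which has absolute value greater than one. This is a contradiction. □

## 5 Maximal lifting

Sequential lifting gives each variable in turn its largest valid coefficient. Starting from a minimal cover, it always produces a facet. In this section, we show that this further strengthening can require arbitrarily many rounds. We first record an upper bound.

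**Proposition 5** *Every lifted cover inequality with $t=|N\setminus C|$ lifted variables has rank at most $t+1$.*

**Proof.** Consider a nonempty face of $P$ on which every lifted variable is fixed to $0$ or $1$. Maximizing $\sum_{j\in C}x_j$ greedily over it leaves at most one fractional variable. Hence the LP maximum exceeds the integer maximum by less than one, and (1) follows on this face by rounding. Apply Proposition 1 to the $t$ lifted variables in turn. □

For the lower bound, we construct equations that have no 0-1 solution but survive many rounds, and we embed them in a face of $P$. Maintaining expansion while fixing variables is the method of Buresh-Oppenheim, Galesi, Hoory, Magen, and Pitassi [2006]; see also Dash and Dubey [2024]. We need a version in which the slacks are 0-1 variables and may themselves occur in splits.

For a set $S$ of edges of a hypergraph, let $\Gamma(S)$ be the set of vertices that they cover. The following is a standard first moment calculation.

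**Lemma 3** *There is a $\delta>0$ such that, for all large $m$, some 6-uniform hypergraph with $m$ vertices and $100m$ edges is not 2-colorable and has $|\Gamma(S)|\ge4|S|$ whenever $|S|\le\delta m$.*

**Proof.** Choose the edges independently and uniformly. For a fixed coloring and large $m$, an edge lies in the larger color class with probability at least $1/100$. So a coloring without a monochromatic edge exists with probability at most $2^me^{-m}$.

Let $\delta=1/(6400e^5)$. For $1\le j\le\delta m$, the probability that some $j$ edges lie within $4j$ vertices is at most

$$\binom{100m}{j}\binom{m}{4j}\left(\frac{4j}{m}\right)^{6j}\le\left(\frac{1600e^5j}{m}\right)^j\le4^{-j}.$$

For large $m$, all these probabilities sum to less than one. □

Fix such a hypergraph with $L=\lfloor\delta m\rfloor\ge1$. Introduce a variable $z_i$ for each vertex and four *slacks* $y_{E1},\dots,y_{E4}$ for each edge $E$. Let $Q\subseteq[0,1]^{401m}$ be defined by

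$$\sum_{i\in E}z_i+\sum_{l=1}^4y_{El}=5\qquad\text{for all edges }E.\tag{8}$$

An integer point of $Q$ would be a coloring without a monochromatic edge, so there is none.

**Lemma 4** *The polytope $Q^{(L)}$ is nonempty.*

**Proof.** A *state* is a triple $(w,F,D)$ with the following properties. The point $w\in Q$ is half-integral, and $F$ is the set of vertices at which it is integral. All ten variables of each edge in $D$ are integral. Each edge $E\notin D$ has exactly $|E\setminus F|-2$ fractional slacks.

A state is *$q$-good* if $|D|\le q$, $|F|\le q+3|D|$, and

$$|\Gamma(S)\setminus F|\ge3|S|\quad\text{for all edge sets }S\text{ disjoint from }D\text{ with }|S|+|D|\le L.\tag{9}$$

The point with all coordinates $1/2$ forms a $0$-good state with $F=D=\emptyset$. We prove by downward induction on $q=L-1,\dots,0$ that the point $w$ of a $q$-good state lies in $Q^{(L-q)}$.

*1. Moves.* Since $|D|+1\le L$, condition (9) shows that every edge outside $D$ has at least three vertices outside $F$, and hence a fractional slack. A *move* is a vector with entry $1$ at one vertex $i\notin F$, entry $-1$ at one fractional slack of each edge containing $i$, and zeros elsewhere.

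Suppose that the linear part of an integral $\pi$ vanishes on all moves. Then the fractional slacks of each edge $E\notin D$ have a common coefficient $\pi_E$, and each vertex $i\notin F$ has the coefficient $\sum_{E\ni i}\pi_E$. Subtracting the corresponding integer multiples of the equations (8) from $\pi$ eliminates every variable that is fractional at $w$. Hence $\pi(w)$ is an integer.

By Proposition 2, it suffices to show that $w'=w\pm v/2$ lies in $Q^{(L-q-1)}$ for each move $v$. Moves exist because not all edges are in $D$, so this also places $w$ in $Q^{(L-q-1)}$. If $i$ is the vertex of the move and $F'=F\cup\{i\}$, then $(w',F',D)$ is a state. In particular $w'\in Q$, which settles the case $q=L-1$. Assume from now on that $q\le L-2$.

*2. Restoring (9).* Let $S$ be a largest set of edges disjoint from $D$ with

$$|S|+|D|\le L\quad\text{and}\quad|\Gamma(S)\setminus F'|\le3|S|.$$

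It may be empty. Put $D''=D\cup S$ and $F''=F'\cup\Gamma(S)$. Lemma 3 gives

$$4|D''|\le|\Gamma(D'')|\le|F''|\le q+1+3|D''|,$$

so $|D''|\le q+1$. The pair $F'',D''$ satisfies (9), since a violating set could be added to $S$. As $q+2\le L$, every edge outside $D''$ has at least three vertices outside $F''$.

*3. Decomposing $w'$.* By (9) for $F,D$, every nonempty $S'\subseteq S$ satisfies

$$|\Gamma(S')\setminus F'|\ge3|S'|-1\ge2|S'|.$$

By Hall's theorem, we can assign to each edge of $S$ a pair of its vertices outside $F'$, with the pairs disjoint.

Define a vector $\bar v$ as follows. On the vertices of $F''\setminus F'$ it has entries $\pm1$, with opposite signs on each assigned pair. For each edge $E\notin D$ and each vertex $i'\in E\cap(F''\setminus F')$ not assigned to $E$, put $-\bar v_{i'}$ on a separate slack of $E$ that is fractional at $w'$. All other entries are zero.

For $E\in S$ this uses all the fractional slacks, and for $E\notin D''$ it leaves exactly $|E\setminus F''|-2$ of them. The vector $\bar v$ preserves (8). Thus both triples $(w'\pm\bar v/2,F'',D'')$ are $(q+1)$-good states. By induction and convexity, $w'\in Q^{(L-q-1)}$. □

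**Theorem 4** *There is a constant $\delta'>0$ such that, for every sufficiently large $t$, there is a knapsack constraint with a minimal cover of size $2^{O(t)}$ and $t$ further variables with the following properties.*

(i) *All lifting sequences give the same facet.*

(ii) *This facet is obtained from a nondominated superadditive valid lifting function.*

(iii) *Its rank is at least $\delta't$.*

**Proof.**

*1. A single equation.* Let $m=\lfloor t/802\rfloor$. For each variable $z$ of $Q$, add a variable $\bar z$ and the equation $z+\bar z=1$. Add further complements of the same kind until there are $t$ variables. We obtain a system $Ax=\beta$ with $R=O(t)$ rows, indexed by $0,\dots,R-1$. Here $A$ is a 0-1 matrix without zero columns and $\beta_i\in\{1,5\}$.

The system has no nonnegative integer solution. Its solution set $\bar Q$ in $[0,1]^t$ has $\bar Q^{(L)}\ne\emptyset$, by Lemma 4 and because the new variables are integral functions of the old ones.

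Let $M=6^R\sum_i\beta_i$, and put

$$\alpha_k=\sum_i(M+6^i)A_{ik},\qquad W=\sum_i(M+6^i)\beta_i.$$

Then $0<\alpha_k<W=2^{O(t)}$. We claim that $\alpha x=W$ has no nonnegative integer solution. Otherwise $y=Ax$ satisfies

$$M\sum_i(y_i-\beta_i)=\sum_i6^i(\beta_i-y_i).$$

The right side is less than $M$, and it exceeds $-M$ if $\sum_iy_i<\sum_i\beta_i$. Hence both sides vanish. So $y$ and $\beta$ represent the same number in base $6$, with the same digit sum. The $\beta_i$ are its proper digits, and every carry lowers the digit sum. It follows that $y=\beta$, a contradiction.

*2. The cover.* Consider

$$(W+2)\sum_{j=1}^Wx_j+Wx_{W+1}+(W+1)\sum_{k\in N\setminus C}\alpha_kx_k\le W(W+2),$$

where $C=\{1,\dots,W+1\}$ and $N\setminus C$ indexes the columns of $A$. The cover is minimal, with $\lambda=W$ and $\theta=2$. For $1\le h<W$ we have $\nu_h=h(W+2)$ and

$$\theta+\nu_{h-1}<(W+1)h\le\theta+\nu_h.$$

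Thus $f((W+1)h)=h$ for $0\le h<W$. In particular, $f(a_k)=\alpha_k$.

*3. The lifting.* For $0\le z\le b$, let

$$\phi(z)=\max\{\alpha x:(W+1)\alpha x\le z,\ x\in\mathbb Z^t_+\}.$$

This function is superadditive. Since $b<(W+1)^2$, each value $h=\phi(z)$ is at most $W$, and step 1 excludes $h=W$. Therefore $\phi(z)=f((W+1)h)\le f(z)$. So $\phi$ is a superadditive valid lifting function with $\phi(a_k)=\alpha_k$, and

$$\sum_{j\in C}x_j+\sum_{k\in N\setminus C}\alpha_kx_k\le W\tag{10}$$

is valid. Every coefficient equals its upper bound $f(a_k)$, so every lifting sequence produces (10). This proves (i).

The supremum of a chain of superadditive valid lifting functions is again such a function. By Zorn's lemma, there is a nondominated one between $\phi$ and $f$. It takes the value $\alpha_k$ at $a_k$, which proves (ii).

*4. The rank.* Set $x_1=\dots=x_W=0$ and $x_{W+1}=1$, and let the lifted variables range over $\bar Q$. These points have weight $W+(W+1)W=b$, so they form a copy of $\bar Q$ in $P$. At each of them the left side of (10) is $W+1$. Since $\bar Q^{(L)}$ is nonempty, (10) is not valid for $P^{(L)}$. Its rank therefore exceeds $\delta\lfloor t/802\rfloor$, which proves (iii). □

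Proposition 5 and Theorem 4 give the last two lines of the table in Section 1. In the instance of Theorem 4, we have $\rho=W$ and $d_k=\alpha_k$, so that $g(a_k)=(1-1/W)\alpha_k$. Shrinking the maximal lifting coefficients by the factor $1-1/W$ thus reduces the rank from linear in $t$ to at most three.

## References

G. Averkov (2012). On Finitely Generated Closures in the Theory of Cutting Planes. *Discrete Optimization 9*, 209–215.

E. Balas (1975). Facets of the Knapsack Polytope. *Mathematical Programming 8*, 146–164.

M. Bodur, A. Del Pia, S.S. Dey, and M. Molinaro (2019). Lower Bounds on the Lattice-Free Rank for Packing and Covering Integer Programs. *SIAM Journal on Optimization 29*, 55–76.

J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen, and T. Pitassi (2006). Rank Bounds and Integrality Gaps for Cutting Planes Procedures. *Theory of Computing 2*, 65–90.

V. Chvátal, W. Cook, and M. Hartmann (1989). On Cutting-Plane Proofs in Combinatorial Optimization. *Linear Algebra and Its Applications 114/115*, 455–499.

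W. Cook, R. Kannan, and A. Schrijver (1990). Chvátal Closures for Mixed Integer Programming Problems. *Mathematical Programming 47*, 155–174.

G. Cornuéjols and Y. Li (2002). On the Rank of Mixed 0,1 Polyhedra. *Mathematical Programming 91*, 391–397.

S. Dash and Y. Dubey (2024). On Polytopes with Linear Rank with Respect to Generalizations of the Split Closure. *Discrete Optimization 51*.

S.S. Dey (2011). A Note on the Split Rank of Intersection Cuts. *Mathematical Programming 130*, 107–124.

Z. Gu, G.L. Nemhauser, and M.W.P. Savelsbergh (2000). Sequence Independent Lifting in Mixed Integer Programming. *Journal of Combinatorial Optimization 4*, 109–129.

Q. Louveaux and L.A. Wolsey (2007). Lifting, Superadditivity, Mixed Integer Rounding and Single Node Flow Sets Revisited. *Annals of Operations Research 153*, 47–77.

H. Marchand and L.A. Wolsey (2001). Aggregation and Mixed Integer Rounding to Solve MIPs. *Operations Research 49*, 363–371.

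G.L. Nemhauser and L.A. Wolsey (1990). A Recursive Procedure to Generate All Cuts for 0-1 Mixed Integer Programs. *Mathematical Programming 46*, 379–390.

S. Prasad, E. Vitercik, M.-F. Balcan, and T. Sandholm (2025). New Sequence-Independent Lifting Techniques for Cover Inequalities and When They Induce Facets. *Proceedings of IJCAI 2025*, 2675–2683. See also arXiv:2401.13773.

R. Weismantel (1997). On the 0/1 Knapsack Polytope. *Mathematical Programming 77*, 49–68.

L.A. Wolsey (1977). Valid Inequalities and Superadditivity for 0-1 Integer Programs. *Mathematics of Operations Research 2*, 66–77.
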